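# A POLYNOMIAL ORACLE LOWER BOUND FOR RANDOMIZED QP-FREE METHODS WITH NONNEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** QP-free methods replace a quadratic subproblem by a few linear systems. We bound from below the number of systems needed for one strongly convex quadratic program with $m$ nonnegativity constraints and condition number at most $\kappa$. The method may be randomized and may compute without limit. It sees the Hessian only through exact solutions of primal-dual systems, with any working set, any nonnegative weights and any right-hand side. We prove that it needs $\Omega(\min\{\sqrt\kappa,m^{1/20}\})$ systems in the worst case to obtain even one percent of the optimal decrease. The bound is sharp up to a constant factor when $\kappa\le m^{1/10}$.

2020 *Mathematics Subject Classification:* 90C20; 90C60; 65K05

*Keywords:* inequality constrained optimization, QP-free method, working set, randomized algorithm, lower bound

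## 1. Introduction

We study the inequality constrained problem

$$\min\ f(x)=\tfrac12x^THx+q^Tx\quad\text{subject to}\quad g_i(x)=-x_i\le0,\quad i=1,\dots,m,\tag{1.1}$$

where $H$ is symmetric and $I\preceq H\preceq\kappa I$. The origin is feasible, so the optimal value satisfies $f^*\le f(0)=0$.

Sequential quadratic programming with the exact Hessian solves (1.1) in one iteration. QP-free methods [11, 17] avoid quadratic subproblems. For example, an iteration of the method of Su and Ren [13] solves two or three systems with the matrix

$$V_k=\begin{pmatrix}H_k&\nabla g_{I_k}\\ \operatorname{diag}(\mu_{I_k})\nabla g_{I_k}^T&\operatorname{diag}(g_{I_k})\end{pmatrix},\tag{1.2}$$

where $I_k$ is a working set and $\mu$ is a vector of weights. We ask how far this saving can be pushed. Could better working sets, weights and right-hand sides replace a quadratic program by a polylogarithmic number of such systems?

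Up to logarithmic factors, interior point methods need $O(\sqrt m)$ systems [9]. Vladu [16] reduced this to $O(m^{1/3})$ when $H$ is an M-matrix. For linear programs, Lee and Sidford [8] obtained better bounds with weights estimated from random right-hand sides. A general lower bound should therefore allow randomization.

Polynomial lower bounds are known for particular algorithms. Todd and Ye [14] proved an $\Omega(m^{1/3})$ bound for a class of long-step methods for linear programming. Deza et al. [5] obtained nearly $\sqrt m$ for methods that follow the central path.

There are also oracle bounds for arbitrary randomized algorithms. Those of Braverman et al. [4] and Shamir [12] count matrix-vector products, and their instances are solved by a single linear system. Those of Woodworth and Srebro [18] allow proximal steps, but use randomly rotated nonquadratic functions. In (1.1) the only nonlinearity in the optimality conditions comes from the orthant, which is known and cannot be rotated.

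We know of no earlier polynomial lower bound at fixed accuracy for randomized methods that solve the systems (1.2). Our result has the following features:

(1) It covers every randomized method that accesses $H$ only through products with vectors and through systems (1.2) with $H_k=H$ and $\mu_i\ge0\ge g_i$.

(2) The systems are solved exactly, and all other computation is free.

(3) The bound $\Omega(\min\{\sqrt\kappa,m^{1/20}\})$ holds already for finding a feasible point with $f(x)\le f^*/100$.

(4) It is sharp for $\kappa\le m^{1/10}$.

The instance is a chain in the spirit of Nesterov's worst-case function [10]. Each link is hidden in a Gaussian matrix by matching moments, as in the hidden-direction distributions of Diakonikolas et al. [6]. We use Gaussian conditioning as in [2], and Brownian observations as in stochastic localization [7]. The main work is to show that the links stay hidden for polynomially many adaptive steps, and that a linear solve crosses only a bounded number of them.

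Section 2 describes the model and the instance. Section 3 proves the lower bound, and Section 4 gives its consequences.

## 2. The model and the construction

**Definition 1.** A *solve* takes $w\in[0,1]^m$ and $b\in\mathbb R^m$. With $W=\operatorname{diag}(w)$, it returns $d$ and $Hd$, where

$$\bigl(I+W(H-I)\bigr)d=b.\tag{2.1}$$

The matrix is nonsingular, because a null vector satisfies $d_i(Hd)_i\le0$ for every $i$. The choice $w=0$ gives the product $Hb$.

**Definition 2.** A *method* knows $m$, $\kappa$ and $q$. It makes at most $T$ solves and returns a point $x\ge0$. Each decision is a measurable function of the known data, the earlier answers and a random seed.

**Remark 1.** Suppose that $H_k=H$ in (1.2), and that $\mu_i\ge0\ge g_i$ and $\mu_i>g_i$ on $I_k$. Eliminating the multipliers gives (2.1), with $w_i=-g_i/(\mu_i-g_i)$ on $I_k$ and $w_i=1$ elsewhere. The multipliers are recovered from $Hd$.

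We now construct the instance. Let $R$ be a large integer, and put

$$N=R^{19},\qquad L=\lceil R^{14.5}\rceil,\qquad D=\lfloor R/400\rfloor,\qquad m=(D+1)N.$$

Split $x$ into *layers* $x_0,\dots,x_D\in\mathbb R^N$, and split $W$ into $W_0,\dots,W_D$ accordingly.

Let $z$ equal $1$ or $-1$ with probability $1/(2R^2)$ each, and $0$ otherwise. Define

$$u=(u_1,u_2)=\Bigl(Rz,\ \frac{R^2|z|-1}{\sqrt{R^2-1}}\Bigr).$$

Then

$$\mathbb Eu=0,\quad \mathbb Euu^T=I,\quad \|u\|\le2R,\quad \mathbb E\|u\|^3\le4R,\quad u_2\ge u_1-2/R.\tag{2.2}$$

Draw the following objects independently, for $0\le j\le D$:

- a matrix $U_j\in\mathbb R^{N\times2}$ whose rows are independent copies of $u$;
- standard Gaussian matrices $\Xi_j\in\mathbb R^{N\times2}$ and $G_{j,1},G_{j,2}\in\mathbb R^{N\times L}$;
- uniformly distributed unit vectors $\theta_0,\dots,\theta_{D+1}\in\mathbb R^L$.

Put $X_j=\sqrt{1-N^{-2}}\,U_j+N^{-1}\Xi_j$, and denote columns by $X_{j,a}$ and $U_{j,a}$. Layer $j$ carries the two *blocks*

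$$\begin{aligned}B_{j,1}&=X_{j,1}\theta_j^T+G_{j,1}(I-\theta_j\theta_j^T),\\ B_{j,2}&=X_{j,2}\theta_{j+1}^T+G_{j,2}(I-\theta_{j+1}\theta_{j+1}^T).\end{aligned}$$

For $1\le j\le D$, *link* $j$ consists of $B_{j-1,2}$ and $B_{j,1}$, the two blocks that share $\theta_j$. Define $A:(\mathbb R^L)^D\to\mathbb R^m$ by

$$(Ay)_j=N^{-1/2}(B_{j,1}y_j-B_{j,2}y_{j+1}),\qquad y_0=y_{D+1}=0,$$

and set

$$H_0=I+R^2AA^T,\qquad q=-N^{-1/2}(X_{0,1},0,\dots,0).$$

The final Hessian will be a small random perturbation of $H_0$. We measure what a method learns by the following game. Here $P_{\mathcal Y}$ is the orthogonal projector onto $\mathcal Y$, and $P^\perp_{\mathcal Y}=I-P_{\mathcal Y}$.

**Definition 3.** A *player* is a deterministic strategy with the moves below. Initially all layers are *closed*. Each $\theta_j$ has a subspace $\mathcal Y_j=\{0\}$ of $\mathbb R^L$, and each block $B$ has a subspace $\mathcal V_B=\{0\}$ of $\mathbb R^N$.

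- A *right probe* of link $j$ chooses a unit vector $y\perp\mathcal Y_j$, receives $By$ for both blocks of the link, and adds $y$ to $\mathcal Y_j$.
- A *left probe* of a block $B$ of link $j$ chooses a unit vector $v\perp\mathcal V_B$, receives $B^Tv$, and adds $v$ to $\mathcal V_B$.
- *Opening* layer $j$ discloses $X_j$, $B_{j,1}$ and $B_{j,2}$.

Link $j$ may be probed only while layers $j-1$ and $j$ are closed. All these subspaces must have dimension at most $R$. At the end, the player names $w\in[0,1]^m$ and $x\in\mathbb R^m$.

The *unseen part* of a block with subspaces $\mathcal V,\mathcal Y$ is $B^\circ=P^\perp_{\mathcal V}BP^\perp_{\mathcal Y}$. After orthogonalization, any product $By$ or $B^Tv$ costs at most one probe.

For $H=H_0$, the answer to (2.1) is $d=b-WAy$ and $H_0d=d+Ay$, where

$$Ky=A^Tb,\qquad K=R^{-2}I+A^TWA.\tag{2.3}$$

The matrix $K$ is block tridiagonal. The next procedure approximates this answer by moves of the game and a short string of advice.

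**Algorithm 1.** The input is $w$, a unit vector $b$ and an integer $J\ge5$. Exactly the layers $0,\dots,k$ are open. The links $j\ge k+2$ are called *far*.

*Step 1.* Let $\Pi$ be the projector onto the direct sum of the current spaces $\mathcal Y_j^\perp$ of the far links. It stays fixed during this call. Let $\Omega$ act on link $j$ as the scalar $R^{-2}+(\operatorname{tr}W_{j-1}+\operatorname{tr}W_j)/N$.

*Step 2.* For each far link, receive as advice the coordinates of $P_{\mathcal Y_j}y_j$ in the basis of earlier right probes, where $y$ solves (2.3). They are rounded to multiples of $R^{-J}$ in $[-9R^2,9R^2]$. Let $y^0$ be the vector they describe, with zeros on the other links.

*Step 3.* Using probes of the far links, compute

$$y^{l+1}=y^l+\Omega^{-1}\Pi(A^Tb-Ky^l),\qquad l=0,\dots,J-1,$$

and the products of the far blocks with their components of $y^J$. After each left probe, make a right probe if necessary so that its answer lies in $\mathcal Y_j$.

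*Step 4.* Open the layers up to $k'=k+J+2$. Put $\hat y_j=y^J_j$ for $j\ge k'$. Obtain the other components from block rows $1,\dots,k'-1$ of (2.3), which are now known.

*Step 5.* Return $\hat d=b-WA\hat y$ and $\hat d+A\hat y$.

**Remark 2.** A call makes at most $3J+1$ right probes per link and $J$ left probes per block. Step 3 keeps $B^T\mathcal V_B\subseteq\mathcal Y_j$, so $BP^\perp_{\mathcal Y_j}=B^\circ$ between calls.

## 3. The lower bound

Throughout, $R$ is sufficiently large, and $c,C$ are positive absolute constants that may change from line to line. An event is *negligible* if its probability is at most $\exp(-cR^{3.1})$. A union of polynomially many negligible events is negligible.

We use Hoeffding's inequality, Gaussian concentration and the following standard estimates [15].

- An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$, except with probability $2e^{-ct^2}$.
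- For an $N\times2L$ standard Gaussian $G$ and fixed $0\preceq W\preceq I$, we have $\|G^TWG-\operatorname{tr}(W)I\|\le C\sqrt{NL}$, except with probability $e^{-L}$.
- If $\theta$ is a uniform unit vector in $\mathbb R^L$, $\dim\mathcal Y\le R$ and $t\ge CR/L$, then $\mathbb P(\|P_{\mathcal Y}\theta\|^2>t)\le e^{-cLt}$.

The first lemma shows that every good point reveals the last layer.

**Lemma 1.** *With probability $1-o(1)$, we have $\|A\|\le8$ and the following holds for every symmetric $H$ with $\|H-H_0\|\le1/100$. If $x\ge0$ and $f(x)\le f^*/100$, then*

$$X_{D,1}^Tx_D\ge R^{8.5}\|x\|>0.\tag{3.1}$$

*Proof.* With probability $1-o(1)$, all columns and blocks satisfy $\|X_{j,a}-U_{j,a}\|\le1$, $\|X_{j,a}\|\le2\sqrt N$ and $\|G_{j,a}\|\le2\sqrt N$. This gives $\|A\|\le8$.

Let $\bar x_j$ be the positive part of $U_{j,1}/\sqrt N$, and put $n_j=\|\bar x_j\|^2$. This number has mean $1/2$ and variance at most $R^2/N$. Hence, with probability $1-o(1)$, we have $|n_j-1/2|\le R^{-2}$ and $\|G_{j,a}^T\bar x_j\|\le2\sqrt L$ for all $j,a$. Moreover,

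$$U_{j,1}^T\bar x_j=\sqrt N\,n_j,\qquad U_{j,2}^T\bar x_j=\sqrt N\,n_j\sqrt{1-R^{-2}}.$$

Therefore $\|(A^T\bar x)_j\|\le CR^{-2}$ for every link. It follows that $\bar x^TH\bar x\le D$ and $q^T\bar x\le-0.49$. Minimizing along $\bar x$ gives $f^*\le-1/(9D)$.

Now let $x$ be as in the statement, and put $t_j=X_{j,1}^Tx_j/\sqrt N$. Then

$$t_0\ge\frac1{900D},\qquad \|x\|^2+R^2\|A^Tx\|^2\le2.1\,t_0.$$

Since $x\ge0$, the last inequality in (2.2) yields

$$t_j=\theta_j^T(A^Tx)_j+N^{-1/2}X_{j-1,2}^Tx_{j-1}\ge t_{j-1}-\|(A^Tx)_j\|-3\|x_{j-1}\|/R.$$

Summing and using $D\le R/400$, we obtain $t_D\ge t_0-4\sqrt{2.1Dt_0}/R\ge t_0/2$. Thus $t_D/\|x\|\ge\sqrt{t_0/8.4}\ge1/R$, which is (3.1). □

Put $s_0=R^{-8}$. Attach to each layer the process

$$\beta_j(s)=sX_j+\beta_j^0(s),\qquad 0\le s\le1,$$

where $\beta_j^0$ is an $N\times2$ matrix of independent standard Brownian bridges. Call its restriction to $[0,s_0]$ the *initial path*. We drop the layer index in the next lemma and write $\bar{\mathbb E}$ for expectation given the initial path.

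**Lemma 2.** *The initial path has a density $\Lambda$ with respect to standard Brownian motion. Given this path, the rows $u^i$ of $U$ are independent. Outside a negligible event,*

$$\begin{gathered}\Lambda\le\exp(R^{3.1}),\qquad \sup_{s\le s_0}\|\beta(s)\|\le CR^{5.5},\\ \|\bar{\mathbb E}U-\beta(s_0)\|\le CR^{2.5},\qquad \sum_i\|\bar{\mathbb E}\,u^i(u^i)^T-I\|\le CR^{16},\end{gathered}\tag{3.2}$$

*and*

$$\|X-U\|\le1,\qquad\|U\|\le C\sqrt N.\tag{3.3}$$

*Proof.* The bounds (3.3) follow from concentration. The bound on the supremum follows from Lévy's maximal inequality, since $\sqrt{Ns_0}=R^{5.5}$.

Given its endpoint, the initial path is a Brownian bridge independent of $(U,X)$. So only the endpoint matters. Write $s=s_0$ and $\nu=1-N^{-2}$. Given $u$, a row $r$ of $\beta(s)$ is Gaussian with mean $s\sqrt\nu\,u$ and covariance $s(1-\nu s)I$. Hence the conditional law of $u$ is its prior weighted by $e^\psi$, where

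$$\psi=\frac{\sqrt\nu\,r^Tu-\nu s\|u\|^2/2}{1-\nu s}.$$

Also $\Lambda=\prod_i\ell(r^i)$, where

$$\ell(r)=\frac1{1-\nu s}\exp\Bigl(-\frac{\nu\|r\|^2}{2(1-\nu s)}\Bigr)\,\mathbb E_ue^\psi.$$

Suppose $\|r\|\le R^{-2}$, and put $h=\|r\|+\sqrt s$. Then $|\psi|\le2h\|u\|\le1$. Taylor expansion and (2.2) give

$$\begin{gathered}\mathbb E_ue^\psi=1-s+\tfrac12\|r\|^2+O(Rh^3),\\ \mathbb E_u\,ue^\psi=r+O(Rh^2),\qquad \mathbb E_u\,uu^Te^\psi=I+O(Rh).\end{gathered}$$

Consequently,

$$\ell(r)=1+O(Rh^3),\qquad\bar{\mathbb E}u=r+O(Rh^2),\qquad\bar{\mathbb E}uu^T=I+O(Rh).$$

Outside a negligible event, all rows satisfy $\|r^i\|\le R^{-2}$, and $\sum_ih_i^4\le CNs^2$. The latter is Gaussian concentration for the $\ell_4$ norm. This proves the last two bounds in (3.2), since $R\sqrt N s=R^{2.5}$ and $RN\sqrt s=R^{16}$.

Finally, write $\ell^2=(\ell-1)^2+2\ell-1$. The integral of $\ell^2$ over $\|r\|\le R^{-2}$ against $\mathcal N(0,sI)$ is then at most $1+CR^2s^3$. The expectation of $\Lambda$ on the event that all rows are this small is therefore at most $(1+CR^{-22})^N\le2$. Markov's inequality completes the proof. □

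We next generate the game from these processes. For one block, let $X$ and $\beta$ denote its columns, and let $\theta,\mathcal Y,\mathcal V$ be its vector and current subspaces. Put

$$s=\|P_{\mathcal Y}\theta\|^2,\qquad\theta'=P_{\mathcal Y}^\perp\theta,\qquad P'=P^\perp_{\mathcal Y+\mathbb R\theta}.$$

**Lemma 3.** *As long as $s<1$, the following rules give the blocks and answers their correct joint distribution. Here $\xi$ and $G$ are fresh standard Gaussians.*

(R) *For a right probe with $\alpha=\theta^Ty\ne0$, set*
$$B^\circ y=P^\perp_{\mathcal V}\bigl(\beta(s+\alpha^2)-\beta(s)\bigr)/\alpha.$$
*If $\alpha=0$, use $P^\perp_{\mathcal V}\xi$.*

(L) *For a left probe, set*
$$(B^\circ)^Tv=\frac{\zeta\,\theta'}{1-s}+P'\xi,\qquad\zeta=v^T(X-\beta(s)).$$

(O) *When the layer is opened or the game is stopped, set*
$$B^\circ=P^\perp_{\mathcal V}\Bigl[\frac{(X-\beta(s))\theta'^T}{1-s}+GP'\Bigr].$$

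*Proof.* Condition on all $U_j$, $X_j$ and $\theta_j$. The blocks are then independent standard Gaussian matrices conditioned on $B\theta=X$. Each probe is a linear observation chosen from earlier ones. Thus, given the past, $B^\circ$ is a standard Gaussian map from $\mathcal Y^\perp$ to $\mathcal V^\perp$ conditioned on

$$B^\circ\theta'=P_{\mathcal V}^\perp(X-BP_{\mathcal Y}\theta).$$

The rules preserve the identity $P^\perp_{\mathcal V}BP_{\mathcal Y}\theta=P^\perp_{\mathcal V}\beta(s)$. Hence (O) is the correct conditional law, and (L) follows from it.

By (O), the vector $B^\circ y$ has mean $\alpha P^\perp_{\mathcal V}(X-\beta(s))/(1-s)$ and covariance $(1-\alpha^2/(1-s))P^\perp_{\mathcal V}$. The Gaussian bridge increment in (R) has the same mean and covariance. □

We call $\zeta$ the *scalar* of the left probe. The next lemma says that closed layers stay hidden.

**Lemma 4.** *For every player, outside a negligible event, each layer $j$ that is closed at the end satisfies*

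$$|X_{j,1}^Tx_j|\le CR^{5.5}\|x_j\|\tag{3.4}$$

*and, with $\Gamma_j=[B_{j,1}^\circ,\ B_{j,2}^\circ]$,*

$$\bigl\|\Gamma_j^TW_j\Gamma_j-\operatorname{tr}(W_j)\operatorname{diag}(P^\perp_{\mathcal Y_j},P^\perp_{\mathcal Y_{j+1}})\bigr\|\le C\sqrt{NL}.\tag{3.5}$$

*Proof.* Generate the game by Lemma 3, and put $M=R^{2.6}$. Halt before answering a probe in either of two cases:

(a) it is a right probe that would make $s>s_0$;

(b) it is a left probe with $|v^T(U-\beta(s))|>M$, where $U$ is the column belonging to the block.

After a halt, the blocks can be completed by (O) and the original game continued. Under (3.3), every scalar before a halt satisfies $|\zeta|\le2M$.

*Two comparison experiments.* Fix a set $\mathcal I$ of one or two layers. A *record* consists of:

- all $\theta_j$, and all $U_j,X_j,\beta_j$ with $j\notin\mathcal I$;
- $U_j$ and the initial path for $j\in\mathcal I$;
- the course of the game until it ends, halts, or is about to open a layer of $\mathcal I$.

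For $j\in\mathcal I$, given the first two items, $X_j$ affects the third only through the scalars. There are at most $4R$ of these.

Given $U_j$ and the initial path, the entries of $X_j$ are independent Gaussians of variance $(N^2+s_0/(1-s_0))^{-1}$. The left probes of each block are orthonormal. Hence each new scalar has conditional density at most $N$.

Define two other laws on records. In both, the initial paths of $\mathcal I$ are standard Brownian motions, and $U_j$ keeps its conditional law given the path. The scalars of these layers are drawn afresh: uniformly from $[-2M,2M]$ under $\mathbb Q_1$, and from $\mathcal N(0,1-s)$ under $\mathbb Q_2$.

Let $F$ be a set of records on which the layers of $\mathcal I$ satisfy (3.2) and their scalars satisfy $|\zeta|\le2M$. Multiplying the density ratios gives

$$\mathbb P(F)\le\exp(3R^{3.1})\,\mathbb Q_1(F),\qquad\mathbb P(F)\le\exp(CR^{6.2})\,\mathbb Q_2(F).\tag{3.6}$$

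Indeed, the paths contribute at most $\exp(2R^{3.1})$. Each scalar contributes at most $4MN$ in the first case and $CN\exp(4M^2)$ in the second.

*Halts of type (b).* Consider layer $j$, take $\mathcal I=\{j\}$, and work under $\mathbb Q_1$. Ignore rule (b) for this layer, which only prolongs the game. Given the initial path, the game is then independent of $U_j$. For a left probe, write

$$v^T(U-\beta(s))=v^T(U-\bar{\mathbb E}U)+v^T(\bar{\mathbb E}U-\beta(s_0))+v^T(\beta(s_0)-\beta(s)).$$

By Hoeffding's inequality, the first term exceeds $M/3$ in modulus with probability at most $2\exp(-cM^2/R^2)=2\exp(-cR^{3.2})$. Under (3.2), the second has modulus at most $CR^{2.5}\le M/3$. Given the past of the game, the third is $\mathcal N(0,s_0-s)$, because this column has been read only up to time $s$. By (3.6) and Lemma 2, a halt of type (b) is negligible.

*Halts of type (a).* Consider link $j$, take $\mathcal I=\{j-1,j\}$, and work under $\mathbb Q_2$. Ignore rule (b) for these two layers. Whatever $\theta_j$ is, the answers (R) and (L) on link $j$ are now fresh standard Gaussians on $\mathcal V^\perp$ and $\mathcal Y^\perp$. No other answer involves $\theta_j$.

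Up to the halt, the game therefore agrees in law with one in which these answers are drawn independently of $\theta_j$. In that game $\mathcal Y_j$ is independent of $\theta_j$. So the halt has $\mathbb Q_2$-probability at most

$$\exp(-cLs_0)\le\exp(-cR^{6.5}).$$

By (3.6) and Lemma 2, it is negligible.

*The two estimates.* Suppose the game ends without a halt and layer $j$ is closed. Use $\mathbb Q_1$ as above, so that $(w,x)$ is independent of $U_j$ given the initial path. Hoeffding's inequality, (3.2) and (3.6) show that, outside a negligible event,

$$|U_{j,1}^Tx_j|\le(M+CR^{5.5})\|x_j\|,\qquad\|U_j^TW_jU_j-\operatorname{tr}(W_j)I\|\le CR^{16}.\tag{3.7}$$

With (3.3), this proves (3.4).

Now complete both blocks by (O). Compare each with

$$\widetilde B=U\theta'^T/\|\theta'\|+GP',$$

where $U$ is its column of $U_j$. Since (b) never occurred,

$$\|P_{\mathcal V}U\|\le\sqrt R\,(M+CR^{5.5})\le CR^6.$$

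Outside a negligible event, $\|P_{\mathcal V}G\|\le C\sqrt L$ and $\|G\|\le2\sqrt N$. Together with (3.2), (3.3) and $s\le s_0$, these bounds give

$$\|B^\circ-\widetilde B\|\le C\sqrt L,\qquad\|\widetilde B\|\le C\sqrt N.$$

It thus suffices to prove (3.5) for the matrices $\widetilde B$. Join the two fresh Gaussian matrices into one $N\times2L$ matrix $G$, which is independent of $W_j$ and $U_j$. Outside a negligible event,

$$\|G^TW_jU_j\|\le C\sqrt{NL},\qquad\|G^TW_jG-\operatorname{tr}(W_j)I\|\le C\sqrt{NL}.$$

Combine these with (3.7), using $R^{16}\le\sqrt{NL}$ and $\theta'\theta'^T/\|\theta'\|^2+P'=P^\perp_{\mathcal Y}$. This gives (3.5). □

An answer to a solve has *precision* $\delta$ if both returned vectors have error at most $\delta\|b\|$.

**Lemma 5.** *Fix a positive integer $\gamma$, put $J=5\gamma+30$, and let $T(J+2)<D$. Open layer $0$, and answer the $T$ solves of a method by Algorithm 1, after normalizing $b$. With probability $1-o(1)$, uniformly over methods, all answers have precision $R^{-\gamma}$ for $H_0$ and the output violates (3.1).*

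*Proof.* Fix the seed. Each call uses at most $R^2$ advice coordinates, so there are at most $\exp(CR^3\log R)$ possible advice strings for the whole run.

Fix any such string, correct or not, and any $t\le T$. Run $t$ calls, and then name the next weights or the final output. By Remark 2, this defines a player. A union bound shows that, with probability $1-o(1)$, the conclusions of Lemma 4 hold for all these players at once. In particular they hold for the correct advice. We may also assume $\|A\|\le8$.

Layer $D$ is never opened, so (3.4) rules out (3.1).

It remains to estimate the error of one call. We have $R^{-2}I\preceq K\preceq65I$ and $\|y\|\le8R^2$. Apply (3.5) to the vectors $(p_j,-p_{j+1})$, where $p$ is in the range of $\Pi$, and sum over the closed layers. By Remark 2,

$$\|\Pi(K-\Omega)\Pi\|\le C\sqrt{L/N}\le CR^{-9/4}.$$

Hence the block tridiagonal matrix $E=\Omega^{-1}\Pi(\Omega-K)\Pi$ has norm at most $R^{-1/5}$.

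Write $y=y^0+\Pi y+y^{\rm near}+\varepsilon$. Here $y^{\rm near}$ is the part on links $j\le k+1$, and $\varepsilon$ is the rounding error, with $\|\varepsilon\|\le R^{1-J}$. The vectors $e^l=\Pi(y-y^l)$ satisfy

$$e^{l+1}=Ee^l-\Omega^{-1}\Pi K(y^{\rm near}+\varepsilon).$$

The vector $\Pi Ky^{\rm near}$ is supported on link $k+2$. Its contribution to $e^J$ therefore vanishes on the links $j\ge k'$. On those links, $y-y^J$ has norm at most

$$8R^{2-J/5}+CR^{3-J}\le R^{3-J/5}.$$

Step 4 multiplies this error by at most $1+65R^2$, and Step 5 by at most $8$. The final error is at most $R^{6-J/5}=R^{-\gamma}$. □

To pass to exact solves, we perturb the Hessian. Let $Z=(G+G^T)/\sqrt2$ with $G$ an $m\times m$ standard Gaussian matrix. We call such a matrix, on any Euclidean space, a GOE matrix.

**Lemma 6.** *There are absolute integer constants $a,C_1$ with the following property. Put $\sigma=R^{-a}$. For every method with $T\le R$ exact solves there is a randomized method with at most $C_1T$ solves such that, whenever $I\preceq H_0\preceq65R^2I$, these two outputs are within $o(1)$ in total variation:*

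- *the output of the first method on $H=H_0+\sigma Z$;*
- *the output of the second on $H_0$, given any answers of precision $\sigma^4$.*

*Proof.* Let "poly" denote a quantity bounded by a power of $R$ whose exponent does not depend on $a$. We discard the exponentially unlikely event $\|Z\|>m$.

*The law of an exact answer.* Let $S$ be the span of the earlier solutions $d$, and put $P=P_S^\perp$. The method knows $H$ on $S$. We maintain, up to a small total variation error, that $Z_P=PZP$ is a GOE matrix on $S^\perp$ given the past. Put

$$\widetilde H=H-\sigma Z_P,\qquad V=I+W(\widetilde H-I).$$

These matrices are determined by $H_0$ and the past. By (2.3), the inverse of $I+W(H_0-I)$ has norm at most poly. Since $\|\widetilde H-H_0\|\le2\sigma m$, the same is true of $V^{-1}$ when $a$ is large.

The answers for right-hand sides in $VS$ are already known. By linearity we may assume that $b$ is a unit vector orthogonal to $VS$. Put $\tilde d=V^{-1}b$. From $1=b^TVP\tilde d$ we get $\|P\tilde d\|\ge1/\text{poly}$.

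The vector $\xi=Z_Pd$ is almost surely the unique solution in $S^\perp$ of

$$\xi=Z_P\,d(\xi),\qquad d(\xi)=\tilde d-\sigma V^{-1}W\xi.$$

For fixed $v$ with $Pv\ne0$, let $p_v$ be the density of $Z_Pv$. It is a centered Gaussian density on $S^\perp$ with covariance $\|Pv\|^2P+Pvv^TP$. The weighted Kac–Rice formula for the zeros of a Gaussian field [1, Theorem 6.4] gives

$$\mathbb E\,\phi(\xi,Z_P)=\int p_{d(\xi)}(\xi)\;\mathbb E\Bigl[\phi(\xi,Z_P)\,\bigl|\det(I+\sigma Z_PV^{-1}W)\bigr|\ \Big|\ Z_Pd(\xi)=\xi\Bigr]d\xi$$

for bounded test functions supported where $Pd(\xi)\ne0$.

Where $\|\xi\|$ and $\|Z_P\|$ are at most poly, both the determinant and the ratio $p_{d(\xi)}(\xi)/p_{\tilde d}(\xi)$ equal $1+O(\sigma\,\text{poly})$. The remaining region has exponentially small probability. Thus, within total variation $\sigma\,\text{poly}$, we may draw $\xi$ from $p_{\tilde d}$ and then condition $Z_P$ on $Z_Pd(\xi)=\xi$. Its compression to $(S+\mathbb Rd)^\perp$ is again a GOE matrix, as required.

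The answer is determined by $r=(H-I)d$, since $d=b-Wr$ and $Hd=d+r$. We have

$$r=(\widetilde H-I)d(\xi)+\sigma\xi=(\widetilde H-I)\tilde d+\sigma V^{-T}\xi.$$

With $\xi$ drawn from $p_{\tilde d}$, this vector is Gaussian on the known affine space

$$\mathcal A=\{r:\ (Vv)^Tr=((H-I)v)^Tb\ \text{ for all }v\in S\}.$$

Its covariance along $\mathcal A$ is at least $\sigma^2/\text{poly}$.

*Sampling this law.* The second method requests the product of $H_0$ with each new vector of an orthonormal basis of $S$. This determines $\widetilde H-H_0$ within $\sigma^4\text{poly}$. Four terms of the Neumann series about $I+W(H_0-I)$ then give any product with $V^{-1}$ to relative error $\sigma^4\text{poly}$.

The method draws a fresh GOE matrix $Z'$, so that $\xi=PZ'P\tilde d$ has density $p_{\tilde d}$. With a bounded number of solves it computes the corresponding $r$ within $\sigma^3$. It then adds independent $\mathcal N(0,\sigma^4I)$ noise, projects onto $\mathcal A$, and gives the resulting answer to the first method.

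Once this noise is added, the numerical error changes the law by at most $\sigma$ in total variation. The noise itself changes the Gaussian law of $r$ by at most $\sigma^2\text{poly}$. The error over all $T$ answers is at most $T\sigma\,\text{poly}$, which is $o(1)$ for a large enough constant $a$. □

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let*

$$\rho=\min\{\sqrt\kappa,\ m^{1/20}\}\ge1/c.$$

*For every randomized method in the sense of Definition 2 that makes at most $c\rho$ exact solves, there is a problem (1.1) on which its output satisfies*

$$\mathbb P\bigl(f(x)\le f^*/100\bigr)\le1/10.$$

*Proof.* Take $R=\lfloor\rho/12\rfloor$, so that $(D+1)N\le m$ and $132R^2\le\kappa$. Extra variables can be given an identity Hessian and a zero linear term. Doubling $f$ only reparametrizes the weights and right-hand sides in (2.1). It therefore suffices to find an instance of dimension $(D+1)N$ with $\frac12I\preceq H\preceq66R^2I$.

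Draw $H_0$, $q$ and $Z$, and put $H=H_0+\sigma Z$. With probability $1-o(1)$, the conclusions of Lemma 1 hold and $\|\sigma Z\|\le1/100$. Then $H$ has the required bounds, and success implies (3.1).

Apply Lemma 6 to the given method. Apply Lemma 5, with $\gamma=4a$, to the resulting method; its condition on the number of solves holds if $c$ is small. Whenever Algorithm 1 misses the required precision, use the exact answer instead. This makes Lemma 6 applicable and changes the run with probability $o(1)$.

The two lemmas show that the original method returns a point satisfying (3.1) with probability $o(1)$, over the instance and the seed. By averaging, some admissible instance has success probability at most $1/10$. □

## 4. Consequences for QP-free methods

**Corollary 1.** *In the model of Section 2, let $\kappa$ be sufficiently large and $\kappa\le m^{1/10}$. Finding $x\ge0$ with $f(x)\le f^*/2$, with probability at least $1/2$, takes $\Theta(\sqrt\kappa)$ solves in the worst case.*

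*Proof.* The lower bound is Theorem 1. For the upper bound, start the accelerated projected gradient method at the origin. After $k$ products with $H$, it satisfies $f(x^k)-f^*\le2\kappa\|x^*\|^2/(k+1)^2$, where $x^*$ is the solution [3, Theorem 4.4]. Since $f^*=-\frac12(x^*)^THx^*$, we have $\|x^*\|^2\le2|f^*|$. So $\lceil3\sqrt\kappa\,\rceil$ products suffice. □

In this range and at this accuracy, working sets, reweighting and randomization together gain only a constant factor over a first-order method. Taking $\kappa=m^{1/10}$ also rules out, in this model, any general bound of the form $m^{o(1)}\operatorname{polylog}(\kappa/\epsilon)$ for relative accuracy $\epsilon$.

The theorem applies to the method of Su and Ren [13] in two situations.

(a) The matrices $H_k$ are built from gradients alone, starting for example from the identity. The linear systems are then free, and an iteration needs at most two products with $H$. The iterates may be infeasible.

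(b) The method uses $H_k=H$, and either the working set contains no violated constraint or $g_i$ is replaced by $\min\{g_i,0\}$ in (1.2). An iteration then costs at most three solves.

In both cases, after one initial product, the answers determine all function values and gradients along the search. Thus $\Omega(\min\{\sqrt\kappa,m^{1/20}\})$ iterations are needed in the worst case before the method can produce a feasible point with $f(x)\le f^*/100$. No change of the filter, the bending term or the working set rule that stays within the model removes this bound. This is so although the constraint gradients are orthonormal and the objective is strongly convex.

The theorem does not cover methods that inspect the entries of $H$. It also does not cover exact-Hessian systems with $g_i>0$, for which (1.2) can be singular. The exponent $1/20$ has not been optimized, and a gap remains between it and the exponent $1/2$ of interior point methods.
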